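# Nonexpansive Fixed Points under Relative Errors: Polylogarithmic Query Complexity in Every Finite-Dimensional Norm for Small Tolerances, and a Sharp Threshold in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-map of a $d$-dimensional normed space, with a fixed point in the unit ball. We study how many evaluations a deterministic method needs to find $x$ with $\|x-Tx\|\le\varepsilon$ when each evaluation carries an adversarial error of norm at most $\eta\|x-Tx\|$. The space and the tolerance $\eta$ are fixed, and $\varepsilon\to0$. For every norm and $\eta\le10^{-4d}$, we show that $O(\log^{d(d+2)}(1/\varepsilon))$ evaluations suffice. For the maximum norm with $d\ge2$, the exact order is $\log^d(1/\varepsilon)$ if $0<\eta<1/2$, and it jumps to $\varepsilon^{1-d}$ if $1/2\le\eta<1$. For the Euclidean norm, which covers forward-backward splitting, $O(\log^d(1/\varepsilon))$ evaluations suffice for every $\eta<1$. Only evaluations are counted.

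## 1. Introduction

Let $X$ be a real normed space and let $T:X\to X$ be nonexpansive. We consider the problem

$$\text{find } x\in X \text{ such that } Tx=x. \tag{1}$$

Suppose that $X$ is a Hilbert space, $A$ is $\beta$-cocoercive, $B$ is maximal monotone, and $0<r\le2\beta$. Then the forward-backward map $T=(I+rB)^{-1}(I-rA)$ is nonexpansive, and (1) is the inclusion $0\in Ax+Bx$. Accretive operators lead to (1) in other norms [1], and dynamic programming leads to it in the maximum norm.

Since $T$ can rarely be evaluated exactly, many authors have asked how large the errors may be. For the proximal point algorithm, Rockafellar [2] allowed errors proportional to the step length, with summable factors. Han and He [3] showed that square summable factors suffice, and Tian and Wang [4] obtained strong convergence for the contraction proximal point algorithm under such a criterion. Boikanyo [5] then studied the viscosity scheme

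$$x_{n+1}=\alpha_nf(x_n)+\gamma_nx_n+\delta_nT_nx_n+e_n,\qquad \|e_n\|\le\eta_n\|x_n-T_nx_n\|, \tag{2}$$

where the $T_n$ are forward-backward maps. Under suitable conditions on $f$ and the parameters, he proved strong convergence when $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$.

A tolerance that does not vanish is harder to handle. The hybrid method of Solodov and Svaiter [6] allows one, but it needs an exact point of the operator's graph. Vasin et al. [7] prove linear convergence for strongly monotone equations when the tolerance is small in terms of the condition number. Vasin and Gasnikov [8] give lower bounds in which the dimension grows with the number of steps. In general normed spaces, Lee [9] bounds the residual of an inexact dual Halpern iteration by $O(1/n)$ plus a weighted sum of the errors.

With exact evaluations in dimension $d$, far faster methods exist. A residual $\varepsilon$ can be reached with polynomially many queries in $d$ and $\log(1/\varepsilon)$ in the Euclidean norm [10], the maximum norm [11], and all $\ell_p$ norms [12]. General Lipschitz maps need a power of $1/\varepsilon$ [13, 14]. The fast methods discard a fixed share of the candidate solutions at each step, and relative errors invalidate this step. In the Euclidean case, for instance, with $F=I-T$ and $Fz=0$, the cut rests on $\langle Fx,x-z\rangle\ge\frac12\|Fx\|^2$. The error can change the left side by $\eta\|Fx\|\|x-z\|$, which dominates once the residual is small.

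This raises the question of which kind of complexity the error criterion in (2) leads to. We know of no published polylogarithmic bound for nonexpansive maps under a fixed tolerance. For fixed $X$ of dimension $d$, fixed $\eta$, and deterministic methods, we prove the following.

| Norm | Tolerance | Number of evaluations |
|---|---|---|
| any | $\eta\le10^{-4d}$ | $O(\log^{d(d+2)}(1/\varepsilon))$ |
| maximum | $0<\eta<1/2$ | $\Theta(\log^d(1/\varepsilon))$ |
| maximum, $d\ge2$ | $1/2\le\eta<1$ | $\Theta(\varepsilon^{1-d})$ |
| Euclidean | $\eta<1$ | $O(\log^d(1/\varepsilon))$ |

The first two upper bounds come from an induction on the dimension of the set where the residual is small, with topological degree in place of cutting planes. The tools have classical origins. We use Minty's parametrization of the graph to control its singular part, as Alberti and Ambrosio [15] do for monotone maps. We also use affine approximation of Lipschitz maps at a definite scale [16] and deformation onto a grid skeleton [17]. Bisection by degree is the method of [14].

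## 2. Preliminary Results

From now on $\dim X=d$, $0<\varepsilon\le1/2$, and $\mathbb B(c,r)$ is the closed ball. The letter $C$ denotes constants that depend only on $X$ unless stated otherwise.

A *residual map* is a map $F=I-T$ with $T:X\to X$ nonexpansive. It is 2-Lipschitz, $F-w$ is again a residual map for each $w\in X$, and

$$\|x-y\|\le\|x-y+\lambda(Fx-Fy)\|\qquad(\lambda\ge0). \tag{3}$$

For $\lambda>0$, the resolvent $J_\lambda u=(I+\lambda F)^{-1}u$ is the fixed point of the contraction $x\mapsto(u+\lambda Tx)/(1+\lambda)$. It is nonexpansive in $u$ and continuous in $(\lambda,u)$. It satisfies $FJ_\lambda u=(u-J_\lambda u)/\lambda$.

A *query* at $x$ returns an arbitrary vector $g$ with

$$\|g-Fx\|\le\eta\|Fx\|. \tag{4}$$

Let $N_X(\varepsilon,\eta)$ be the least number of queries with which a deterministic method can output a point with $\|Fx\|\le\varepsilon$, for every residual map with a zero in $\mathbb B(0,1)$ and all answers obeying (4).

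For upper bounds it suffices to make one query with $\|Fx\|\le\varepsilon$. Indeed, returning the query with the smallest answer loses only the factor $(1+\eta)/(1-\eta)$ in accuracy. Our procedures stop if an object they are told to choose does not exist, so their query bounds hold whatever the answers are.

A *$j$-disc* $(c,E,r)$ is the set $(c+E)\cap\mathbb B(c,r)$, together with the data $c$, $r$, and the $j$-dimensional subspace $E$. Put $\kappa=10^{-4}$. A closed set *shadows* the disc if it comes within $\kappa r$ of each point of the disc. For a given disc we write

$$k=d-j,\qquad \Omega=\mathbb B(c,r/100),$$

and $Q:X\to X/E$ is the quotient map, with the quotient norm. Finally, $S_\delta(F)=\{x:\|Fx\|\le\delta\}$.

**Lemma 1.** *Let $F$ be a residual map, $Fx\ne0$, and $v=Fx/\|Fx\|$.*

(i) *For all $y\in X$ and $s\ge0$, we have $\|x+sv-y\|\ge\frac s2(1-\|Fy\|/\|Fx\|)$.*

*Suppose also that $S_\delta(F)$ shadows $(c,E,r)$, that $x\in\Omega$, and that $\|Fx\|>10\delta$.*

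(ii) *Then $\|QFx\|\ge\|Fx\|/4$.*

(iii) *If $\|Q(x-c)\|\ge r/2000$, then $QFx$ is not a negative multiple of $Q(x-c)$.*

*Proof.* By (3) with $\lambda=s/\|Fx\|$,
$$\|x-y\|\le\|x+sv-y\|+s\|Fy\|/\|Fx\|.$$
Combining this with $s\le\|x+sv-y\|+\|x-y\|$ gives (i). Under the further assumptions, $x+sv$ is therefore at distance at least $0.45s$ from $S_\delta(F)$.

If $\|Qv\|<1/4$, take $s=r/2$. Then $x+sv$ is within $r/8+r/100$ of the disc, hence within $0.14r<0.45s$ of $S_\delta(F)$. This proves (ii).

If (iii) fails, then $x+sv\in c+E$ for $s=\|Q(x-c)\|/\|Qv\|\in[r/2000,r/25]$. This point lies in the disc, so it is within $\kappa r<0.45s$ of $S_\delta(F)$. $\square$

Suppose that $k\ge1$ and that $S_\delta(F)$ shadows the disc. Put $Y=S_{10\delta}(F)$. By Lemma 1(ii), $QF$ has no zero in $\Omega\setminus Y$.

A continuous map $\gamma:\mathbb S^{k-1}\to\Omega\setminus Y$ is an *essential sphere* if $QF\gamma$ has nonzero degree as a map into $(X/E)\setminus\{0\}$. We use reduced homology, so for $k=1$ this means that the two values have opposite signs. A ball in $\Omega$ that contains an essential sphere meets $Y$.

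Call a ball $\mathbb B(p,\rho)$ *good* if $\mathbb B(p,6\rho)\subset\Omega$ and one of the following holds:

- it is the *initial ball* $\mathbb B(c,r/1000)$;
- it contains an essential sphere on which $\|F\|>20\delta$.

If $p'\in\mathbb B(p,3\rho)$, then $\mathbb B(p',\rho/2)$ inherits the required inclusion in $\Omega$.

Fix a basis of $X$ whose unit cell has diameter at most 1. A *$\rho$-grid* is a translate of the cubical complex determined by this basis, scaled by $h=\rho/200$.

**Lemma 2.** *Let $\mathbb B(p,\rho)$ be good. If the $(k-1)$-skeleton of a $\rho$-grid misses $Y\cap\mathbb B(p,3\rho)$, then some $k$-face contained in $\mathbb B(p,3\rho)$ has an essential boundary.*

*Proof.* We first choose a map $\gamma:\mathbb S^{k-1}\to\mathbb B(p,2\rho)$.

For the initial ball, choose $\gamma$ so that $Q(\gamma-c)$ is a homeomorphism onto the sphere of radius $\rho$ in $X/E$. Such a lifting is obtained by patching local liftings of norm less than $2\rho$ with a partition of unity.

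Otherwise, let $\gamma_0$ be the given essential sphere and put $\gamma=\gamma_0+\rho F\gamma_0/\|F\gamma_0\|$. By Lemma 1(i), the linear homotopy from $\gamma_0$ to $\gamma$ avoids $Y$, and $\gamma$ stays at distance at least $\rho/4$ from $Y$. In particular, $\gamma$ is essential.

Approximate $\gamma$ by a Lipschitz map. Then project radially, from points missed by the image, in the cells of dimensions $d,d-1,\dots,k$. This gives a map $\gamma'$ into the $(k-1)$-skeleton with $\|\gamma'-\gamma\|\le2h$.

The map $\gamma'$ is essential. For the initial ball, Lemma 1(iii) shows that $QF\gamma'$ is homotopic to $Q(\gamma'-c)$, which has degree $\pm1$. In the other case, the linear homotopy from $\gamma$ to $\gamma'$ avoids $Y$.

Let $\mathcal K$ be the union of the closed cells contained in $\mathbb B(p,3\rho)$. It contains $\mathbb B(p,3\rho-h)$, so $\gamma'$ is null-homologous in $\mathcal K$. The class of $\gamma'$ in the $(k-1)$-skeleton of $\mathcal K$ is thus an integer combination of boundaries of $k$-faces of $\mathcal K$. Since $QF$ has no zero on that skeleton, one of these boundaries has nonzero degree. $\square$

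The next lemma says that near any point, either $F$ is almost constant along a $(j+1)$-disc or its values fill out $k$ dimensions.

**Lemma 3.** *Let $0\le j<d$ and $k=d-j$. There are a constant $\beta_0>0$ and a finite set $\mathcal E$ of pairs $(E',s)$, with $\dim E'=j+1$ and $0<s\le1$, that have the following property. For a residual map $F$, a point $x$, and $t,\Delta>0$, put*
$$M=\{y\in\mathbb B(x,t):\|Fy-Fx\|\le\Delta\}.$$
*Then at least one of these statements holds.*

(V) *For some $(E',s)\in\mathcal E$ and $a\in\mathbb B(x,t)$, each point of the disc $(a,E',st)$ is within $\kappa st/2$ of $M$.*

(J) *For each $\theta\in(0,1]$, the set $F(M)$ contains at least $\beta_0\theta^{-k}$ points at mutual distances at least $\theta\Delta$.*

*Proof.* Put $\lambda=t/\Delta$ and
$$\phi(u)=\frac{J_\lambda(x+\lambda Fx+tu)-x}{t},\qquad\|u\|\le\tfrac12.$$
Then $\phi$ is nonexpansive and $\phi(0)=0$. The point $y=x+t\phi(u)$ satisfies
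$$Fy=Fx+\Delta(u-\phi(u)), \tag{5}$$
so $y\in M$.

The nonexpansive maps $\mathbb B(0,1/2)\to X$ that fix 0 form a compact set in the uniform norm. It therefore suffices to find, for each such map $\phi_0$, a neighborhood on which one alternative holds with fixed data. By Rademacher's theorem, $\phi_0$ has a derivative $L$ at some interior point $u_0$.

Suppose that $\operatorname{rank}L\ge j+1$. Choose a $(j+1)$-dimensional subspace $E'$ of its range and a linear map $U:E'\to X$ with $LUe=e$. For a small fixed $s$ and all $\phi$ near $\phi_0$,
$$\|\phi(u_0+Ue)-\phi_0(u_0)-e\|\le\kappa s/2\qquad(e\in E',\ \|e\|\le s).$$
This gives (V) with $a=x+t\phi_0(u_0)$.

Otherwise, choose a $k$-dimensional subspace $N\subset\ker L$ and a linear projection $P$ onto $N$. For a small fixed $s$ and all $\phi$ near $\phi_0$,
$$\|P(\phi(u_0+v)-\phi_0(u_0))\|\le s/2\qquad(v\in N,\ \|v\|\le s).$$
By Brouwer's theorem, the range of $P(I-\phi)$ contains a ball of radius $s/2$ in $N$. This ball contains at least $(s/(2\theta\|P\|))^k$ points at mutual distances at least $\theta\|P\|$. Now (5) gives (J). $\square$

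For $t\le\rho$, let $\mathcal D(p,\rho,t)$ consist of the discs $(a,E',st)$, where $(E',s)\in\mathcal E$ and $a$ runs through a minimal $(\kappa st/4)$-net in $\mathbb B(p,4\rho)$. This family has at most $C(\rho/t)^d$ members. If (V) holds at a point $x\in\mathbb B(p,3\rho)$, then some member has its center within $2t$ of $x$ and each of its points within $\frac34\kappa st$ of $M$.

**Lemma 4.** *Let $t\le\rho$ and $K,\Delta>0$. Let $W\subset\mathbb B(p,3\rho)$ be a set of points at which $\|F\|\le K\Delta$ and (J) holds with parameters $t,\Delta$. Then the $(k-1)$-skeleton of a uniformly translated $\rho$-grid meets $W$ with outer probability at most $Ct/\rho$, where $C$ depends on $X$ and $K$.*

*Proof.* Take a maximal $3t$-separated subset $x_1,\dots,x_n$ of $W$. Apply (J) at each $x_i$ with $\theta=t/\rho$, and choose a preimage $y\in\mathbb B(x_i,t)$ of each separated value. With $\lambda=\rho/\Delta$, all the points $u=y+\lambda Fy$ lie in $\mathbb B(p,(K+5)\rho)$. By (3),
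$$\|y-y'\|\le\|u-u'\|,\qquad\lambda\|Fy-Fy'\|\le2\|u-u'\|.$$
So these points are $t/2$-separated. Comparing volumes gives $n\beta_0(\rho/t)^k\le C(\rho/t)^d$.

Hence $W$ is covered by $C(\rho/t)^j$ balls of radius $3t$. A $(k-1)$-face prescribes $j+1$ coordinates, so the random skeleton meets each ball with probability at most $C(t/\rho)^{j+1}$. Summing over the balls completes the proof. $\square$

We also recall the finite-dimensional case of a known result.

**Lemma 5** (see Bruck [18]). *A nonempty fixed point set of a nonexpansive map $X\to X$ is the range of a nonexpansive retraction of $X$.*

Here any locally uniform limit of resolvents $J_{\lambda_n}$ with $\lambda_n\to\infty$ is such a retraction.

## 3. Main Results

**Theorem 6.** *Let $X$ be any normed space of dimension $d$, and let $\eta\le10^{-4d}$. Then*
$$N_X(\varepsilon,\eta)\le C\log^{d(d+2)}(1/\varepsilon).$$

*Proof.* Put $K_j=10^{3(d-j)+1}$. We prove the following claim by downward induction on $j$.

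*Claim.* For each $j$-disc $(c,E,r)$ and each $\delta>0$, there is a procedure that makes at most $C\ell^{(d+2)(d-j)}$ queries, all in $\mathbb B(c,r)$, where $\ell=\log(2+r/\delta)$. If $S_\delta(F)$ shadows the disc and all answers satisfy
$$\|g-Fx\|\le\eta\|Fx\|+\delta, \tag{6}$$
then $\|Fq\|\le K_j\delta$ at some query $q$.

The theorem is the case $j=0$, $c=0$, $r=1/\kappa$, $\delta=\varepsilon/K_0$. For $j=d$ we have $Q=0$, so Lemma 1(ii) gives $\|Fc\|\le10\delta$, and one query suffices.

Let $j<d$, and put
$$\alpha=\frac1{100K_{j+1}},\qquad m_0=\frac{2\delta}{\alpha}.$$
Then $\eta\le\alpha/2$ and $K_j\delta=5m_0$. The *levels* are $m_0,2m_0,4m_0,\dots$, up to the first that exceeds $\delta+r$. There are at most $C\ell$ of them. The shadowing assumption gives $\|F\|\le\delta+r$ on $\Omega$, so each $x\in\Omega$ has a least level $m(x)\ge\|Fx\|$.

*The procedure.* We start with the initial ball and work in stages. In a stage with ball $\mathbb B(p,\rho)$, put $t=\rho/(C_1\ell)$, where $C_1$ is a large constant that ensures, in particular, $t\le\rho/600$. Run the procedure for $j+1$ once for each choice of

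- a level $m$,
- a point $w$ of a minimal $(\alpha m/2)$-net in $\mathbb B(0,m)$,
- a disc of $\mathcal D(p,\rho,t)$.

That run uses the accuracy parameter $\alpha m$ and receives the answers $g-w$. These answers satisfy (6) for the map $F-w$ and this parameter, because
$$\eta\|Fx\|+\delta\le\eta\|Fx-w\|+\eta m+\delta\le\eta\|Fx-w\|+\alpha m.$$

Next choose a *certificate*. It consists of a point $p'\in\mathbb B(p,3\rho)$ and a continuous map $\omega:\mathbb S^{k-1}\to X\setminus\{0\}$ such that

(a) $\|Q\omega\|\ge\|\omega\|/4$, and $Q\omega$ has nonzero degree;

(b) for each $u\in\mathbb S^{k-1}$, some query $q$ with answer $g$ satisfies $\|q-p'\|\le\rho/100$ and $\|g-\omega(u)\|\le0.06\|\omega(u)\|$.

These conditions involve only the queries and their answers. The next ball is $\mathbb B(p',\rho/2)$. Stop after the first stage that produces a radius at most $\delta$.

There are at most $C\ell$ stages, each with at most $C\ell^{d+1}$ runs. This gives the query bound, and all queries lie in $\Omega$.

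Suppose now that $\|Fq\|>K_j\delta$ at every query. By (6), all answers then satisfy $\|g-Fq\|\le\|Fq\|/100$. We show that every ball produced is good.

*A certificate exists if $\mathbb B(p,\rho)$ is good.* At each $x\in\mathbb B(p,3\rho)$, apply Lemma 3 with parameters $t$ and $\Delta=\alpha m(x)/2$. Apply Lemma 4, with $K=2/\alpha$, to the points of each level at which (V) fails. The resulting probabilities sum to at most $C\ell t/\rho$, which is less than 1 for large $C_1$. So there is a $\rho$-grid such that (V) holds at every point $x\in\mathbb B(p,3\rho)$ of its $(k-1)$-skeleton.

Fix such a point $x$, write $m=m(x)$, and take a net point $w$ within $\alpha m/2$ of $Fx$. The set $M$ of Lemma 3 is contained in $S_{\alpha m}(F-w)$. The latter therefore shadows a disc of $\mathcal D(p,\rho,t)$ centered within $2t$ of $x$. By induction, the corresponding run makes a query $q$ with
$$\|q-x\|\le3t,\qquad\|Fq-Fx\|\le K_{j+1}\alpha m+\frac{\alpha m}2\le\frac m{50}.$$
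Since $\|Fq\|>5m_0$, we have $m>m_0$. Hence $\|Fx\|>m/2\ge m_0$. It follows that $x\notin Y$ and that the answer at $q$ satisfies $\|g-Fx\|\le0.06\|Fx\|$.

By Lemma 2, some $k$-face in $\mathbb B(p,3\rho)$ has an essential boundary. Let $p'$ be a vertex of this face, and let $\omega$ be the restriction of $F$ to its boundary. Lemma 1(ii) gives (a). Since $h+3t\le\rho/100$, (b) holds as well.

*Every certificate gives a good ball.* Define a continuous map by
$$\gamma(u)=J_\lambda(p'+\lambda\omega(u)),\qquad\lambda=\rho/\|\omega(u)\|.$$
Fix $u$ and take $q$ as in (b). Then $\|Fq-\omega(u)\|\le0.08\|\omega(u)\|$. Since $q=J_\lambda(q+\lambda Fq)$ and $J_\lambda$ is nonexpansive, $\|\gamma(u)-q\|\le0.09\rho$. Consequently,
$$\|\gamma(u)-p'\|\le\frac\rho{10},\qquad\|F\gamma(u)-\omega(u)\|=\frac{\|p'-\gamma(u)\|}{\lambda}\le\frac{\|\omega(u)\|}{10}.$$
By (a), $QF\gamma$ is homotopic to $Q\omega$ in $(X/E)\setminus\{0\}$. Moreover, $\|F\gamma(u)\|\ge0.9\|Fq\|/1.08>20\delta$. Thus $\mathbb B(p',\rho/2)$ is good.

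The last ball therefore contains a point with $\|F\|>20\delta$ and a point of $Y$, where $\|F\|\le10\delta$. Its diameter is at most $2\delta$ and $F$ is 2-Lipschitz, which is a contradiction. $\square$

For the maximum norm we can determine both the exponent and the range of tolerances. Write $\ell_\infty^d$ for $\mathbb R^d$ with this norm, and $\operatorname{med}$ for the median of three numbers.

**Theorem 7.** *If $\eta<1/2$, then $N_{\ell_\infty^d}(\varepsilon,\eta)\le C\log^d(1/\varepsilon)$, where $C$ depends on $d$ and $\eta$.*

*Proof.* Suppose that $\|Fq\|>\varepsilon$ at every query, and put $\sigma=(1-2\eta)\varepsilon$. For a query $q$ with answer $g$, choose $i$ with $|g_i|=\|g\|$ and let $s$ be the sign of $g_i$. Then
$$s(Fq)_i\ge\|g\|-\eta\|Fq\|\ge(1-2\eta)\|Fq\|>\sigma,$$
so
$$s(Tx)_i\le sq_i-\sigma+\|x-q\|\qquad\text{for all }x. \tag{7}$$

The inequalities (7) from the first $n$ queries give known bounds $l_i\le T_i\le u_i$. Each bound is 1-Lipschitz or identically infinite. Put
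$$Z_n=\{x:l_i(x)\le x_i\le u_i(x)\text{ for all }i\}.$$
This is the fixed point set of the nonexpansive map with coordinates $\operatorname{med}(l_i(x),x_i,u_i(x))$. The sets $Z_n$ decrease and contain the fixed points of $T$. By (7), the $n$th query is at distance at least $\sigma/2$ from $Z_n$. Using Lemma 5, choose nonexpansive retractions $R_n$ onto $Z_n$, and put $F_n=I-R_n$.

We claim that, for each $j$-disc of radius $r$, at most $C\log^{d-j}(2+r/\sigma)$ further queries make the current set $Z_n$ fail to shadow that disc. For $j=0$, $c=0$, and $r=1/\kappa$, this contradicts the presence of a fixed point in $\mathbb B(0,1)$ and proves the theorem.

We use downward induction on $j$ and apply the lemmas to the known maps $F_n$, with $\delta=0$. Suppose that all the sets $Z_n$ occurring during the procedure shadow the disc. If $j=d$, Lemma 1(ii) gives $c\in Z_n$ for all these $n$, and a query at $c$ yields a contradiction.

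Let $j<d$. We first check that a sphere essential for $F_n$ remains essential for $F_{n'}$ when $n'\ge n$. The maps
$$R^\tau=R_n\circ((1-\tau)I+\tau R_{n'}),\qquad0\le\tau\le1,$$
are nonexpansive and join $R_n$ to $R_{n'}$. Their fixed point sets lie between $Z_{n'}$ and $Z_n$. By Lemma 1(ii), $Q(I-R^\tau)$ has no zero in $\Omega\setminus Z_n$, so the degree is preserved. In particular, good balls remain good.

Start with the initial ball. Given a good ball $\mathbb B(p,\rho)$, put $t=\rho/C_1$ with $C_1$ large. Run the procedure for $j+1$ on each of the boundedly many discs in $\mathcal D(p,\rho,t)$. The resulting set $Z_n$ shadows none of them.

Choose $\Delta>0$ with $\Delta\le\kappa st/4$ for all $(E',s)\in\mathcal E$. Every point with $\|F_ny\|\le\Delta$ is within $\Delta$ of $Z_n$. Hence (V) fails for $F_n$ at every point of $Z_n\cap\mathbb B(p,3\rho)$, since otherwise $Z_n$ would shadow a disc of the family.

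By Lemmas 3 and 4, for large $C_1$ some $\rho$-grid has a $(k-1)$-skeleton that misses $Z_n\cap\mathbb B(p,3\rho)$. Lemma 2 gives a good ball of radius $\rho/2$, centered at a vertex of the face it provides. Since $F_n$ is known, this ball can be chosen without further queries.

After at most $C\log(2+r/\sigma)$ such stages, we have a ball of radius less than $\sigma/2$ that contains an essential sphere. Query its center. The sphere remains essential, so the ball meets the new set $Z_n$. This contradicts the distance bound $\sigma/2$. $\square$

**Theorem 8.** *Let $0<\eta<1$ and let $m\ge1$ be an integer. If $2\varepsilon\le\eta^{d-1}(32m4^{m+1})^{-d}$, then*
$$N_{\ell_\infty^d}(\varepsilon,\eta)\ge m^d-1.$$
*In particular, for fixed $d$ and $0<\eta<1/2$, the order $\log^d(1/\varepsilon)$ in Theorem 7 is optimal.*

*Proof.* Put
$$a_1=1,\qquad b_i=4^{-m-1}a_i,\qquad a_{i+1}=\frac{b_i}{32m},\qquad s_i=2\varepsilon\eta^{1-i}.$$
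The hypothesis gives $s_i\le b_i$ for $1\le i\le d$. We use the maps
$$(Tx)_i=\operatorname{med}\big(x_i-s_i,\ \phi_i(x_1,\dots,x_{i-1}),\ x_i+s_i\big),$$
where $\phi_i:\mathbb R^{i-1}\to[-a_i,a_i]$ is 1-Lipschitz. Each such $T$ is nonexpansive and has a fixed point in the unit ball. Also, $(Fx)_i=\operatorname{med}(-s_i,x_i-\phi_i,s_i)$.

For each $i$, the adversary maintains 1-Lipschitz bounds $l\le u$ for $\phi_i$, initially $-a_i$ and $a_i$. A query $x$ is examined at levels $d,d-1,\dots$ in turn. At level $i$, drop the index from $a,b,s$, and write $(y,t)=((x_1,\dots,x_{i-1}),x_i)$. Let $G=u(y)-l(y)$, and let $\mu$ be the midpoint of $[l(y),u(y)]$.

1. If $t\ge u(y)+s$ or $t\le l(y)-s$, answer $s$ or $-s$, respectively, in coordinate $i$, and stop.
2. Otherwise, if $G>8b$, the query is a *cut*. If $t\ge\mu$, replace $u$ by $\min(u,\mu-2b+\|\cdot-y\|)$, answer $s$, and stop. If $t<\mu$, act symmetrically.
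3. Otherwise the query is a *pass*. Replace $u$ by $\min(u,\mu+\|\cdot-y\|)$ and $l$ by $\max(l,\mu-\|\cdot-y\|)$. Answer $\operatorname{med}(-s,t-\mu,s)$ and proceed to level $i-1$.

Coordinates that are not reached are answered by 0. The updates preserve $l\le u$, and at the end we set $\phi_i=u$.

A query that stops at level $i$ has $\|Fx\|\ge s_i>\varepsilon$ and error at most $\eta s_i$. A query that passes all levels is answered exactly. So (4) holds. Counting the output as an extra query, we see that success requires a pass at level 1.

We show that each pass at level $i$, with position $y$, implies the existence of $m$ queries such that

- all of them reached level $i$;
- they are $b/2$-separated in their first $i$ coordinates;
- their first $i-1$ coordinates are within $4am$ of $y$.

Any two cuts are $b/2$-separated, since a later query within $b/2$ of a cut falls under rule 1.

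Give each cut or pass the weight $\max(G,8b)$, computed before its update. If $G<2a$, define its *parent* to be the last earlier query that changed $l$ or $u$ at its position. The two positions are less than $2a$ apart. If the parent is a cut with gap $G'$, the Lipschitz property gives $G\ge G'/2-2b\ge G'/4$. If the parent is a pass, its weight is $8b$. In both cases the parent's weight is at most four times the child's.

Starting from the given pass, the chain of parents runs from weight $8b$ to weight $2a=4^m\cdot8b$. It therefore contains at least $m$ cuts. If the chain stays within $4am$ of $y$, take $m$ of these cuts. Otherwise take one member at a distance in $[4an,4an+2a]$ from $y$, for each $n=0,\dots,m-1$. This proves the assertion.

A pass at level 1 now yields, inductively, $m^i$ queries that reached level $i$ and are $b_i/2$-separated in their first $i$ coordinates. Indeed, for $i<d$ each such query passed level $i+1$ and supplies a group of $m$ queries. Different groups are at distance at least $b_i/2-8a_{i+1}m=b_i/4\ge b_{i+1}/2$. Taking $i=d$ completes the proof. $\square$

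**Theorem 9.** *Let $d\ge2$ and $\eta<1$. For every norm, $N_X(\varepsilon,\eta)\le C\varepsilon^{1-d}$, where $C$ depends on $X$ and $\eta$. If $\eta\ge1/2$, then*
$$N_{\ell_\infty^d}(\varepsilon,\eta)\ge(4\varepsilon)^{1-d}-1.$$

*Proof.* For the lower bound, let $a\in[-1,1]^d$ have $a_d=0$ and all other coordinates in $4\varepsilon\mathbb Z$. There are at least $(4\varepsilon)^{1-d}$ such points. The map
$$(Tx)_i=\max\Big(x_i-2\varepsilon,\ a_i+\min_j(x_j-a_j)\Big)$$
is nonexpansive and fixes $a$. Consider the tube
$$\{x:\max_j(x_j-a_j)-\min_j(x_j-a_j)<2\varepsilon\}.$$
Outside it, $Fx\in[0,2\varepsilon]^d$ and $\|Fx\|=2\varepsilon$. So the constant answer $g=(\varepsilon,\dots,\varepsilon)$ obeys (4) there.

The tubes for different $a$ are disjoint. Run a method with this constant answer. If its queries and its output miss one of the tubes, it fails on the corresponding map.

For the upper bound, begin with a box containing $\mathbb B(0,1)$. Split the current box into $2^d$ equal boxes, and query a $((1-\eta)\varepsilon/8)$-net in each of their boundaries. Suppose that $\|Fq\|>\varepsilon$ at every query, and let $G$ be any residual map consistent with the answers.

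At each query, $\|Fq-Gq\|\le\eta(\|Fq\|+\|Gq\|)$. Hence every point of the segment $[Fq,Gq]$ has norm at least $(1-\eta)\varepsilon/2$. By the Lipschitz property, the linear homotopy from $F$ to $G$ has no zero on the boundaries. So $F$ and $G$ have the same Brouwer degree on each box.

This degree is 1 if the box contains a zero $z$ of $G$, because (3) gives $Gx+\mu(x-z)\ne0$ for $x\ne z$ and $\mu>0$. Thus any of the boxes that contains a zero of some consistent map also contains a zero of $F$. Select such a box and repeat. When its diameter is at most $\varepsilon/2$, query its center. The total number of queries is at most
$$C\sum_{n\le C\log(1/\varepsilon)}\big(1+(2^{-n}/\varepsilon)^{d-1}\big)\le C\varepsilon^{1-d}.\qquad\square$$

In the Euclidean norm there is no such jump. The proof uses the fact that the maps consistent with the answers form a convex set.

**Theorem 10.** *If $X$ is Euclidean and $0<\eta<1$, then $N_X(\varepsilon,\eta)\le C\log^d(1/\varepsilon)$, where $C$ depends on $d$ and $\eta$.*

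*Proof.* We prove the following claim by induction on $n$, for all $\eta\in(0,1)$.

*Claim.* In an $n$-dimensional Euclidean space, for each ball $\mathbb B(c_0,R)$ and $\sigma>0$, there is a procedure that makes at most $C(n,\eta)\log^n(2+R/\sigma)$ queries, all in $\mathbb B(c_0,2R)$. If $F$ is strongly monotone and 1-Lipschitz, its zero lies in $\mathbb B(c_0,R)$, and (4) holds, then $\|Fq\|\le\sigma$ at some query.

The claim implies the theorem. For a residual map with zero $z$, the map $F/2$ is monotone and 1-Lipschitz. Run the procedure on it with tolerance $\sqrt\eta$. If $\|Fq\|/2>\sigma$ at all of the finitely many queries, then for small $\mu>0$ the same run violates the claim for the map $x\mapsto(1-\mu)Fx/2+\mu(x-z)$.

The case $n=0$ is trivial. Let $n\ge1$, and put
$$\Gamma=\frac{1+\eta}{1-\eta},\qquad\alpha=\frac{\sqrt{1-\eta}}{24},\qquad m=\Big\lceil\frac{2\Gamma}{\alpha^2}\Big\rceil.$$
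Call a strongly monotone 1-Lipschitz map *admissible* if it satisfies (4) at all queries made so far. For fixed $g$, the vectors $w$ with $\|g-w\|\le\eta\|w\|$ form a ball. So the admissible maps form a convex set. At any query, the norms of two admissible maps differ by a factor of at most $\Gamma$. Suppose that $\|Fq\|>\sigma$ at all queries. Then every admissible map has norm greater than $\sigma/\Gamma$ at each query.

*A stage.* Let $\mathbb B(c,r)$ contain the zero of $F$. Fix a minimal $(\alpha^2r/(4m))$-net in $\mathbb B(c,3r/2)$. For each pair $p\ne p'$ of net points, put
$$o=\frac{p+p'}2,\qquad h=\|p-p'\|,\qquad v=\frac{p-p'}{h},\qquad\Pi=o+v^\perp.$$
Let $P$ be the orthogonal projection onto $v^\perp$. For $x\in\Pi$, let $\nu(x)$ be $x$ minus its projection onto $\Pi\cap\mathbb B(o,\alpha h)$.

Run the $(n-1)$-dimensional procedure in $\Pi$, with ball $\Pi\cap\mathbb B(o,2\alpha h)$, tolerance $\sqrt\eta$, and accuracy $\alpha\sqrt\eta\,\sigma/(2\Gamma)$. Give it the answers $\frac12(\alpha Pg+\nu(x))$. Its queries lie within $4\alpha h$ of $o$, hence in $\mathbb B(c,2r)$.

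We assert that after this run there are no admissible maps $G,G'$, with zeros $z,z'$, such that
$$\|z-p\|\le\alpha^2h,\qquad\|z'-p'\|\le\alpha^2h,\qquad\|Gq-G'q\|\le\alpha^2\|Gq\|\ \text{ at all queries}. \tag{8}$$

Suppose otherwise. Let $x$ be a query of this run and put $w=Gx$. Monotonicity and $\|x-z'\|\le h$ give $\langle w,x-z\rangle\ge0$ and $\langle w,x-z'\rangle\ge-\alpha^2h\|w\|$. Therefore
$$\langle w,x-o\rangle\ge\frac h2|\langle w,v\rangle|-2\alpha^2h\|w\|. \tag{9}$$
It follows that $|\langle w,v\rangle|\le9\alpha\|w\|$. If $\nu(x)\ne0$, then $\nu(x)$ is a positive multiple of $x-o$ and $\|x-o\|\ge\alpha h$. So (9) also gives $\langle w,\nu(x)\rangle\ge-2\alpha\|w\|\|\nu(x)\|$.

For the map $\Phi=PG+\nu/\alpha$ on $\Pi$, these two bounds yield
$$\|\Phi x\|^2\ge\|Pw\|^2-4\alpha^2\|w\|^2\ge(1-85\alpha^2)\|w\|^2\ge\eta\|w\|^2. \tag{10}$$
Since $\|P(g-w)\|\le\eta\|w\|$, the answers given to the run have relative error at most $\sqrt\eta$ for $\alpha\Phi/2$.

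This map is strongly monotone and 1-Lipschitz. Its zero $y$ satisfies
$$0=\langle\Phi y,y-o\rangle\ge\big(\alpha^{-1}(\|y-o\|-\alpha h)-\|Go\|\big)\|y-o\|.$$
As $\|Go\|\le\|o-z\|\le h$, we get $\|y-o\|\le2\alpha h$. By induction and (10), some query has $\|Gx\|\le\sigma/\Gamma$. This contradiction proves the assertion.

*Halving the ball.* At the end of the stage, suppose that admissible maps $G_0,G_1$ have zeros $z_0\in\mathbb B(c,r)$ and $z_1$ with $\|z_0-z_1\|>r/2$. The maps $G_\tau=(1-\tau)G_0+\tau G_1$ are admissible, and their zeros $z_\tau$ depend continuously on $\tau$.

Let $\tau^*$ be the first value at which $\|z_\tau-z_0\|=r/2$, and divide $[0,\tau^*]$ into $m$ equal parts. Some consecutive division points $\tau,\tau'$ satisfy $\|z_\tau-z_{\tau'}\|\ge r/(2m)$. At every query,
$$\|G_\tau q-G_{\tau'}q\|\le\frac{2\Gamma}m\|G_\tau q\|\le\alpha^2\|G_\tau q\|.$$
The net points $p,p'$ nearest to $z_\tau,z_{\tau'}$ have $h\ge r/(4m)$. So (8) holds, which is impossible.

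We may thus choose any admissible map with a zero $c'\in\mathbb B(c,r)$ and continue with $\mathbb B(c',r/2)$. This ball contains the zero of $F$, and $\mathbb B(c',r)\subset\mathbb B(c,2r)$. Once the radius is at most $\sigma$, a query at the center has $\|F\|\le\sigma$.

There are $O(\log(2+R/\sigma))$ stages, each with a bounded number of runs. This completes the induction. $\square$

We finally return to tolerances that vary with the step, as in (2).

**Corollary 11.** *Fix $X$, and let the $n$th answer obey (4) with tolerance $\eta_n$, where $\eta_n\to0$. There is $c>0$ such that, for all large $n$, a method with $n$ queries attains the residual $\exp(-cn^{1/p})$. Here $p=d(d+2)$ for an arbitrary norm, and $p=d$ for the Euclidean and maximum norms.*

*In the maximum norm, suppose also that $\min_{i\le n}\eta_i\ge n^{-a}$ for some $a>0$ and all large $n$. Then, for some $C=C(d,a)$ and all large $n$, no deterministic method with $n$ queries guarantees the residual $\exp(-Cn^{1/d})$.*

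*Proof.* For the upper bounds, discard the first $\lfloor n/2\rfloor$ queries and apply Theorem 6, 7, or 10. For the lower bound, apply Theorem 8 with $\eta=n^{-a}$ and $m=\lceil n^{1/d}\rceil+2$. $\square$

**Remark 12.** Corollary 11 applies to forward-backward maps on $\mathbb R^d$ under either error condition of [5]. It also shows that in $\ell_\infty^d$ with $d\ge2$, even the summable tolerances $\eta_n=(n+1)^{-2}$ rule out the linear worst-case rate that exact evaluations allow [11].

**Remark 13.** Our procedures bound the residual and do not select the viscosity solution as (2) does. We do not bound the computation between queries. The exponents in Theorems 6 and 10 are not shown here to be optimal. By Theorem 9, the tolerance in Theorem 6 cannot be raised to $1/2$ when $d\ge2$. Whether every norm admits a polylogarithmic bound for all $\eta<1/2$ is left open.

## References

[1] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Forward-backward splitting methods for accretive operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2012, Article ID 109236, 2012.

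[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] D. Han and B. He, "A new accuracy criterion for approximate proximal point algorithms," *Journal of Mathematical Analysis and Applications*, vol. 263, pp. 343–354, 2001.

[4] C. Tian and F. Wang, "The contraction-proximal point algorithm with square-summable errors," *Fixed Point Theory and Applications*, vol. 2013, article 93, 2013.

[5] O. A. Boikanyo, "The viscosity approximation forward-backward splitting method for zeros of the sum of monotone operators," *Abstract and Applied Analysis*, vol. 2016, 2016.

[6] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[7] A. Vasin, V. Krivchenko, D. Kovalev, et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

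[8] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643, 2026.

[9] J. Lee, "Optimal oracle complexity of dual Halpern iteration in normed spaces," arXiv:2610.26484, 2026.

[10] Z. Huang, L. Khachiyan, and K. Sikorski, "Approximating fixed points of weakly contracting mappings," *Journal of Complexity*, vol. 15, pp. 200–213, 1999.

[11] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[12] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," in *Proceedings of the 66th IEEE Symposium on Foundations of Computer Science*, 2025.

[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

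[14] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," *Journal of the ACM*, vol. 55, no. 3, 2008.

[15] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Mathematische Zeitschrift*, vol. 230, pp. 259–316, 1999.

[16] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geometric and Functional Analysis*, vol. 9, pp. 1092–1127, 1999.

[17] H. Federer and W. H. Fleming, "Normal and integral currents," *Annals of Mathematics*, vol. 72, pp. 458–520, 1960.

[18] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.
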